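# On the cost of large samples in the Gradient Sampling method

Claude

*Autonomous unpublished manuscript*

**Abstract** Helou, Santos and Simões proved that, near a regular minimizer $x_*$ of a max-function, the nonnormalized Gradient Sampling method reduces the error by a fixed factor at steps where every active function is sampled and the sample lies within $O(\|x_k-x_*\|^2)$ of the iterate. We show that the exponent 2 cannot be lowered, and that below it a larger sample can make the method much slower. Let the sampling radius be proportional to the $a$-th power of the stationarity tolerance, and put $p=\min\{1,2/a-1\}$. For every choice of parameters with $a<2$ we construct a maximum of two strongly convex $C^2$ functions in the plane on which, from suitable starting points, the method with $m$ samples needs at least $c\min\{\delta^{-p},e^{cm}\}$ iterations to reach accuracy $\delta$, with probability at least $1/2$. For $1\le a<2$ we also bound the expected number of iterations by $C\min\{\delta^{-p},e^{Cm}\log(1/\delta)\}$, for starting points near a unique, nondegenerate minimizer of a max-function with bounded sublevel sets. If $1<a<2$, or if $a=1$ and the ratio of radius to tolerance is small, the version that uses exact Goldstein subgradients converges on our example at the rate $\Theta(k^{-1/p})$ from an open set of starting points.

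**Keywords** nonsmooth optimization · gradient sampling · local convergence · lower bounds · sample size

**Mathematics Subject Classification** 90C30 · 65K05

## 1 Introduction

The Gradient Sampling (GS) method [1,2] minimizes a nonsmooth function by searching along the negative of the shortest convex combination of gradients sampled near the current point. The sample stands in for Goldstein's $\epsilon$-subdifferential [3]. One therefore expects a larger sample to cost more per iteration and to save iterations.

The local analysis of Helou, Santos and Simões [4] fits this expectation. For a maximum of smooth functions, they obtain a fixed contraction of the error at the steps that meet two conditions: every function active at the minimizer $x_*$ is sampled, and the sample lies within a small multiple of $\|x_k-x_*\|^2$ of the iterate (see also [5, Sect. 3.2]). Enlarging the sample makes the first condition more likely. They argue that the second one matters too, but do not determine how far it can be relaxed.

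This paper shows that its exponent cannot be lowered. Let the sampling radius be proportional to the $a$-th power of the stationarity tolerance. For $1<a<2$ we exhibit runs in which every active function is sampled at every iteration, the radius is $O(\|x_k-x_*\|^a)$ at every step, and the error is of exact order $k^{-a/(2-a)}$. For $a=1$ and a small ratio of radius to tolerance, the same happens on a maximum of two quadratics, at the rate $1/k$. A second example covers all parameters with $a\le1$, using starting points that depend on the target accuracy.

The slow runs are those whose samples cover the sampling ball well, so they become likely as the sample size $m$ grows. For $1\le a<2$, on one planar problem and from the same starting point, three samples reach accuracy $\delta$ in $O(\log(1/\delta))$ expected iterations, whereas $C\log(1/\delta)$ samples need order $\delta^{-(2-a)/a}$. Upper bounds show that this power is sharp, that the dependence on $m$ is at most exponential, and that the effect disappears at $a=2$.

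Several later works are related. Gebken [6] bounds the distance to the minimizer in terms of the radius and the tolerance, which controls the iterates at which these are reduced. Davis and Jiang [7] obtain nearly linear convergence for a different Goldstein-type method. Kong and Lewis [8] study exact Goldstein steps whose length equals the radius. They prove an $O(\log s/s)$ bound after $s$ oracle calls for one radius rule, and nearly linear convergence for another. Lewis and Pirani [9] report slow convergence of a related method in experiments on "Goldstein flat" functions, a class that excludes the nondegenerate max-functions used here. Asl and Overton [10] prove that the gradient method without sampling can fail on simple convex functions. We know of no earlier lower bound on the number of GS iterations that grows with the sample size.

Section 2 states the algorithm. Section 3 introduces a family of planar functions and analyzes one iteration on it. Sections 4 and 5 prove the lower and upper bounds, Section 6 draws the consequences for the sample size, and Section 7 concludes.

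We use the following notation:

- $\operatorname{co}X$ is the convex hull of $X$, and $\mathcal B(x,\epsilon)$ is the open Euclidean ball;
- $c$ and $C$ are positive constants that may change from line to line. They may depend on the objective and on $\epsilon_0,\nu_0,\theta_\epsilon,\theta_\nu,\beta,\gamma$, but never on the sample size, the iteration or the accuracy;
- $s\asymp s'$ means $cs'\le s\le Cs'$.

## 2 GS algorithm

We minimize $f=\max_i\phi_i$ over $\mathbb R^n$, where the finitely many functions $\phi_i$ are of class $C^2$. Let $\mathcal D$ be the largest open set on which $f$ is $C^1$. All our objectives satisfy the following condition.

**Assumption 1** *The function $f$ has bounded sublevel sets and a unique minimizer $x_*$, at which the active indices are $1,\dots,r$, with $r\ge2$. The gradients $\nabla\phi_1(x_*),\dots,\nabla\phi_r(x_*)$ are affinely independent, and $\sum_i\lambda_i^*\nabla\phi_i(x_*)=0$ for positive weights $\lambda_i^*$ of sum one. The matrix $\sum_i\lambda^*_i\nabla^2\phi_i(x_*)$ is positive definite on*
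$$U=\{d:\ \nabla\phi_1(x_*)^Td=\dots=\nabla\phi_r(x_*)^Td\}.$$

The method is Kiwiel's nonnormalized variant, as studied in [4], without a stopping test.

**Algorithm 1**

*Step 0.* Choose $x_0\in\mathcal D$, $m\ge n+1$, $\epsilon_0,\nu_0>0$ and $\theta_\epsilon,\theta_\nu,\beta,\gamma\in(0,1)$. Repeat Steps 1–5 for $k=0,1,\dots$

*Step 1.* Let $Y_k$ consist of $x_k$ and $m$ independent uniform points of $\mathcal B(x_k,\epsilon_k)$.

*Step 2.* Let $g_k$ be the shortest vector in the closure of $\operatorname{co}\{\nabla f(y):y\in Y_k\cap\mathcal D\}$.

*Step 3.* If $\|g_k\|<\nu_k$, put $(x_{k+1},\epsilon_{k+1},\nu_{k+1})=(x_k,\theta_\epsilon\epsilon_k,\theta_\nu\nu_k)$ and end the iteration. Otherwise keep $\epsilon_k$ and $\nu_k$.

*Step 4.* Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with
$$f(x_k-tg_k)<f(x_k)-\beta t\|g_k\|^2.\tag{1}$$

*Step 5.* Put $x_{k+1}=x_k-t_kg_k$ if this point is in $\mathcal D$. Otherwise take a nearby $x_{k+1}\in\mathcal D$ with $f(x_{k+1})\le f(x_k)-\beta t_k\|g_k\|^2$.

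An iteration is *null* if it ends in Step 3, and *serious* otherwise. The *exact method* takes $Y_k=\mathcal B(x_k,\epsilon_k)$, so that $g_k$ is the shortest vector in the closure of Goldstein's set. We write
$$\Delta_k=f(x_k)-f(x_*),\qquad N(\delta)=\min\{k:\Delta_k\le\delta\},$$
and
$$a=\frac{\log\theta_\epsilon}{\log\theta_\nu},\qquad \sigma=\frac{\epsilon_0}{\nu_0^a},\qquad p=\min\Big\{1,\frac2a-1\Big\}.$$
Thus $\epsilon_k=\sigma\nu_k^a$ for all $k$. We shall often use the projection inequality
$$\nabla f(y)^Tg_k\ge\|g_k\|^2\qquad(y\in Y_k\cap\mathcal D).\tag{2}$$

Following [4], we say that $H_\phi$ holds at iteration $k$ if each of $\phi_1,\dots,\phi_r$ is the only active function at some point of $Y_k$. Let $\tau_k=\sup_{y\in Y_k}\|y-x_k\|$. When $x_k\to x_*$ and $U\neq\{0\}$, Theorem 4.1 of [4] gives $\Delta_{k+1}\le(1-c)\Delta_k$ at all sufficiently late iterations for which $H_\phi$ holds, $x_{k+1}=x_k-t_kg_k$, and
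$$\tau_k\le T\|x_k-x_*\|^2,\tag{3}$$
where $T>0$ depends on $f$. Our proofs do not use that theorem.

**Definition 2.1** The set $Y_k$ is *$\kappa$-dense* if every point of $\mathcal B(x_k,\epsilon_k)$ lies within $\kappa\epsilon_k$ of a point of $Y_k$.

**Lemma 2.1** *Given the past, $Y_k$ fails to be $\kappa$-dense with probability at most $Ce^{-cm}$, where $c$ and $C$ depend only on $\kappa$ and $n$.*

*Proof* Cover the unit ball by finitely many balls of radius $\kappa/2$ centered in it. Each contains a positive fraction of its volume. A rescaled sample that meets all of them is $\kappa$-dense, so a union bound gives the claim. □

## 3 Example

For $x=(u,v)\in\mathbb R^2$, let $f=\max\{\phi_1,\phi_2\}$ with
$$\phi_1=v+\frac A2(u+bv)^2+h(u)+v^2,\qquad \phi_2=-\alpha v+\frac H2u^2+v^2.\tag{4}$$
Here $A,b,H>0$, and $h$ is a convex $C^2$ function with $h(0)=h'(0)=0$ and $h''\le2$ near $0$. The slope $\alpha$ is given in terms of a number $\xi>0$ by
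$$\alpha=\frac{\xi}{A+Ab+H+2}.$$
Both pieces are strongly convex, and their gradients at the origin are $(0,1)$ and $(0,-\alpha)$. Hence Assumption 1 holds with $x_*=0$, $f(x_*)=0$ and $U$ the $u$-axis. Also,
$$f(x)\ge v,\qquad \phi_1(x)-\phi_2(x)=(1+\alpha)v+O(\|x\|^2)\quad\text{as }x\to0.\tag{5}$$

The idea is as follows. Suppose that $v\gg u^2$, so that $f\approx v$, and that both pieces are sampled. Then $g_k$ is almost horizontal, with first component close to $Hu$, and a step changes $v$ only to second order. The direction is governed by $\phi_2$, but the line search sees only $\phi_1$. It can therefore accept steps that increase $|u|$. We shall arrange that it accepts them when $|u|$ is small and pulls $u$ back when $|u|$ is large. The iterate then oscillates in $u$, the radius is rarely reduced, and $v$ hardly moves.

The next lemma describes one iteration. We drop the index $k$ and write $g=(G,G')$ and $\rho=|u|+|v|+\epsilon$. For $G\ne0$ and $0<t\le1$, define
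$$D=\sup\big\{\operatorname{sign}(G)\,[\partial_u\phi_1(x)-\partial_u\phi_1(y)]:\ y\in Y,\ \phi_1(y)>\phi_2(y)\big\},$$
$$E(t)=\Big(\frac{At}2-1+\beta\Big)|G|+\frac{h(u-tG)-h(u)+tGh'(u)}{t|G|}.$$
The number $D$ measures the slack that the sample adds to the test (1).

**Lemma 3.1** *There is a constant $C_0$, depending only on $f$, such that the following statements hold whenever $\rho$ is small enough and $H_\phi$ holds.*

*i) We have $|G-Hu|\le H\epsilon+\xi\rho$ and $|G'|\le C_0\rho|G|$.*

*ii) Suppose that $G\neq0$ and $v\ge C_0\rho^2$. Then $\phi_1$ is the only active function on the segment $[x,x-g]$. A step $t\in(0,1]$ satisfies (1) if $E(t)<D-C_0\rho^2$, and violates it if $E(t)>D+C_0\rho^2$.*

*iii) Under the hypotheses of ii), $0\le D\le(A+2+Ab)\epsilon$. If $G>0$, then $D\le(A+2)\epsilon+Abv+C_0\rho^2$. If $Y$ is $\kappa$-dense and $C_0\kappa\epsilon\le v\le\epsilon$, then $D\ge Abv/4$.*

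*Proof* Let $Z_i$ be the closed convex hull of the sampled gradients of $\phi_i$. Then $Z_1$ lies within $O(\rho)$ of $(0,1)$, and $Z_2$ within $O(\rho)$ of $(0,-\alpha)$. Consequently $\|g\|=O(\rho)$, and $g=\mu z_1+(1-\mu)z_2$ with $z_i\in Z_i$ and
$$\mu=\frac{\alpha}{1+\alpha}+O(\rho).$$
In particular $0<\mu<\min\{1,\alpha\}$. By (2),
$$z_1^Tg=z_2^Tg=\|g\|^2=\min_{z\in Z_1}z^Tg.\tag{6}$$
Since $z_1-z_2=(O(\rho),\,1+\alpha+O(\rho))$ is orthogonal to $g$, we get $G'=O(\rho|G|)$. The first component of $z_2$ is within $H\epsilon$ of $Hu$, and that of $z_1$ is within $(A+Ab+H+2)\rho$ of $Hu$. As $\mu<\alpha$, this proves i).

On $[x,x-g]$ the second coordinate is $v+O(\rho^2)$ and the norm is $O(\rho)$. So the first claim of ii) follows from (5). By (6) and i),
$$\nabla\phi_1(x)^Tg-\|g\|^2=\max_{z\in Z_1}(\nabla\phi_1(x)-z)^Tg=|G|\big(D+O(\rho^2)\big).$$
Moreover,
$$\phi_1(x-tg)-\phi_1(x)+t\nabla\phi_1(x)^Tg=\frac A2t^2(G+bG')^2+t^2G'^2+h(u-tG)-h(u)+tGh'(u).$$
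Using $G=O(\rho)$ and $G'=O(\rho|G|)$, we obtain
$$\frac{f(x-tg)-f(x)+\beta t\|g\|^2}{t|G|}=E(t)-D+O(\rho^2),$$
uniformly in $t$. This proves ii).

For $y=(u_y,v_y)\in Y$ we have
$$\big|\partial_u\phi_1(x)-\partial_u\phi_1(y)-Ab(v-v_y)\big|\le(A+2)|u-u_y|.$$
Since $x\in Y$, this gives the first claim of iii). It also gives the second, because $\phi_1(y)>\phi_2(y)$ implies $v_y\ge-O(\rho^2)$.

For the last claim, take $y\in Y$ within $\kappa\epsilon$ of $(u,\,v-\operatorname{sign}(G)v/2)$. If $C_0$ is large, then $v_y\ge v/4$, so $\phi_1(y)>\phi_2(y)$ by (5), and
$$D\ge Abv/2-(A+2+Ab)\kappa\epsilon\ge Abv/4.\qquad\square$$

## 4 Lower bounds

We first show that dense samples can keep an entire run slow. The statement is deterministic.

**Theorem 4.1** *For each $\gamma$ there is $\sigma_0>0$ with the following property. Fix the parameters of Algorithm 1 other than $m$, and suppose that either $1<a<2$, or $a=1$ and $\epsilon_0\le\sigma_0\nu_0$. Then there are a function $f$ of the form (4), with quadratic pieces if $a=1$, a number $\kappa>0$, and an open set $\Omega\subset\mathcal D$ with $x_*$ in its closure, such that the following holds. If $x_0\in\Omega$, $k\ge1$, and $Y_0,\dots,Y_{k-1}$ are $\kappa$-dense, then*
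$$\big(\Delta_0^{-p}+Ck\big)^{-1/p}\le\Delta_k\le Ck^{-1/p}.\tag{7}$$
*Moreover, $H_\phi$ holds at every iteration $j<k$, and each serious iteration $j<k$ satisfies*
$$x_{j+1}=x_j-t_jg_j,\qquad\tau_j\le C\|x_j-x_*\|^a,\qquad\Delta_j-\Delta_{j+1}\asymp\Delta_j^{1+p}.$$

*Proof* **The constants.** Choose $2<H_-<H<H_+<1+1/\gamma$ so that $[H_-,H_+]$ contains no power of $1/\gamma$. Put
$$\eta=\inf\{|1-\gamma^jz|:\ j\in\mathbb Z_{\ge0},\ z\in[H_-,H_+]\}\in(0,1],\qquad Q=H_+^2+3,\qquad\eta_1=\frac{\eta}{16Q}.$$
The bound on $H_+$ gives $(H_+-1)(\gamma H_+-1)<1$. So we can fix $\chi>H_+-1$ with $\chi(\gamma H_+-1)<1$. Take $\sigma_0\le1/(32H_+^2)$ so small that, for $u\ne0$,
$$|G-Hu|\le\sigma_0|u|+2(H+1)\sigma_0|G|\quad\Longrightarrow\quad G/u\in[H_-,H_+].\tag{8}$$
These choices depend only on $\gamma$. In (4), take
$$K=\max\{1,\sigma/\sigma_0\},\quad h(u)=K|u|^{1+a},\quad A=2(1-\beta),\quad Ab=\frac{8K}{\sigma\theta_\epsilon\eta_1^2},\quad\xi=\sigma_0.$$
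The function $h$ is admissible, because $K=1$ if $a=1$, and $h''(0)=0$ if $a>1$.

Define $w(v)=(Abv/K)^{1/a}$, $\Phi(u)=\max\{u,-\chi u\}$ and
$$\Omega=\big\{(u,v):\ v>0,\ \ f(u,v)<\delta_0,\ \ |u|>\eta_1w(v),\ \ \Phi(u)<2\chi H_+w(v)\big\}.$$
We shall take first $\kappa<1/4$ and then $\delta_0\le\epsilon_0/4$ sufficiently small. The constants below depend on neither, and $o(\cdot)$ refers to $\delta_0\to0$. Since $1\le a<2$, on $\Omega$ we have
$$|u|\asymp v^{1/a},\qquad v=O(|u|),\qquad u^2=o(v),\qquad\phi_1>\phi_2,\qquad v\le f\le2v.$$

We claim that an iteration with a $\kappa$-dense sample preserves the conditions
$$x\in\Omega,\qquad f(x)\le\epsilon/4.\tag{9}$$
They hold at $k=0$. Assume that they hold at the current iteration.

**Both pieces are sampled.** The point $(u,-v-2\kappa\epsilon)$ belongs to $\mathcal B(x,\epsilon)$. Let $y\in Y$ lie within $\kappa\epsilon$ of it. By (5),
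$$\phi_1(y)-\phi_2(y)\le-(v+\kappa\epsilon)+O(u^2+v^2+\kappa^2\epsilon^2)<0.$$
So $H_\phi$ holds. The segment joining $\nabla\phi_1(x)$ and $\nabla\phi_2(y)$ crosses the first axis, which gives $\|g\|\le C(|u|+\kappa\epsilon)$. Since $\epsilon/\nu\le\epsilon_0/\nu_0$, for small $\kappa$ we obtain
$$\|g\|\le C|u|+\nu/2.\tag{10}$$

Whenever $\epsilon=O(v)$, the number $\rho$ is small and $\epsilon\le\sigma_0\nu$. The latter is a hypothesis if $a=1$, and follows from $\epsilon/\nu=\sigma^{1/a}\epsilon^{1-1/a}$ if $a>1$. In that situation Lemma 3.1 i) and $\rho\le|u|+2\epsilon$ yield
$$|G-Hu|\le\sigma_0|u|+(H+1)\sigma_0\nu.\tag{11}$$

**Null iterations.** It suffices to show that $v\le\theta_\epsilon\epsilon/8$. If this fails, then $\epsilon=O(v)$, and (11) with $|G|<\nu$ gives $(H-\frac12)|u|\le\frac32\nu$. Hence $|u|\le\nu$ and $w(v)\le\nu/\eta_1$. It follows that
$$Abv=Kw(v)^a\le\frac{K\epsilon}{\sigma\eta_1^2}.$$
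By the choice of $b$, this says that $v\le\theta_\epsilon\epsilon/8$, a contradiction.

**Serious iterations: the step size.** By (10), $\nu=O(|u|)$. Therefore
$$\epsilon=O(|u|^a)=O(v),\qquad\rho=O(|u|),\qquad\rho^2=o(v).$$
Also $\nu\le\|g\|\le2|G|$, so (11) and (8) give $G=zu$ with $z\in[H_-,H_+]$. Thus $\nu\le2H_+|u|$, and
$$(A+2)\epsilon\le4\sigma_0K(2H_+)^2|u|^a\le K|u|^a/2.\tag{12}$$
For small $\kappa$ and $\delta_0$, all the conclusions of Lemma 3.1 apply. As $A=2(1-\beta)$,
$$E(1)=K|u|^a\,\frac{(z-1)^{1+a}-1+(1+a)z}{z}\in\big[2K|u|^a,\ QK|u|^a\big].$$
Write $w=w(v)$, and let $t$ be the accepted step. We obtain three facts.

(a) *If $|u|\le w/(8Q)$, then $t=1$.* Indeed, $E(1)\le Kw^a/8=Abv/8$, while $D\ge Abv/4$.

(b) *If $u>w$, then $t\le\gamma$.* Here $G>0$, so (12) gives
$$D+C_0\rho^2\le Ku^a/2+Kw^a+o(v)<2Ku^a\le E(1).$$

(c) *We always have $t\ge t_*:=\gamma(1-\beta)/4$.* Indeed, for $t'\le(1-\beta)/4$, the bounds $A\le2$ and $h''\le2$ give $E(t')\le-(1-\beta)|G|/2<-C_0\rho^2$, while $D\ge0$.

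**Serious iterations: the new point.** By Lemma 3.1, Step 5 makes no perturbation, and
$$u^+=(1-tz)u,\qquad v^+=v+O(\rho^2),\qquad w^+:=w(v^+)=(1+o(1))w.$$
In case (a), $|u^+|\ge(H_--1)\eta_1w>\eta_1w^+$. Otherwise $|u^+|\ge\eta w/(8Q)=2\eta_1w>\eta_1w^+$.

If $t=1$ and $u>0$, then $u\le w$ by (b), so $\Phi(u^+)\le\chi H_+w<2\chi H_+w^+$. In the remaining cases,
$$\frac{\Phi(u^+)}{\Phi(u)}\le\begin{cases}(H_+-1)/\chi&\text{if }t=1\text{ and }u<0,\\ 1-2t_*&\text{if }t\le\gamma\text{ and }tz<1,\\ \chi(\gamma H_+-1)&\text{if }t\le\gamma\text{ and }tz>1.\end{cases}$$
Each bound is a constant smaller than one, so again $\Phi(u^+)<2\chi H_+w^+$. Since $f$ decreases and $\epsilon$ is unchanged, (9) is preserved.

**The rate.** At a serious iteration, $\tau\le\epsilon=O(\|x\|^a)$. By (1), (c), convexity and Lemma 3.1 i),
$$\beta t_*G^2\le f(x)-f(x^+)\le\nabla\phi_1(x)^Tg=O(\rho^2).$$
Both ends have the order of $u^2\asymp f(x)^{1+p}$. Hence each serious iteration increases $f^{-p}$ by an amount between two positive constants. This proves the lower bound in (7), and shows that at most $C\Delta_k^{-p}$ of the first $k$ iterations are serious. By (9), at most $C\log(\epsilon_0/\Delta_k)$ of them are null. So $k\le C\Delta_k^{-p}$, which is the upper bound. □

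The next result covers all parameters with $a\le1$, with no restriction on $\epsilon_0/\nu_0$. The function is again fixed, but the starting point now depends on the accuracy.

**Theorem 4.2** *Fix the parameters of Algorithm 1 other than $m$, with $a\le1$. There are a function $f$ of the form (4) with $h=0$ and a number $\kappa>0$ with the following property. For every sufficiently small $\delta>0$ there is a nonempty open set of starting points, all with $\Delta_0\le C\delta$, from which $\Delta_k>\delta$ whenever $k\le c/\delta$ and $Y_0,\dots,Y_{k-1}$ are $\kappa$-dense.*

*Proof* Put
$$d=\frac{1-\theta_\epsilon}{2\theta_\epsilon},\qquad s=\frac{\min\{d,1\}}8,\qquad\eta=1-\sqrt\gamma,\qquad R=\max\Big\{\frac{\nu_0}{\epsilon_0},\frac{3+d}\eta\Big\}.$$
Take $H=\gamma^{-j-1/2}$, with the integer $j\ge0$ so large that $Hd/2-1\ge R$. Then $|1/H-t|\ge\eta t$ for every power $t$ of $\gamma$. Set
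$$A=6H,\qquad b=\frac{8R}{\gamma s},\qquad B=2b+3,\qquad\xi=\frac1{B+2}.$$
Let $\hat\epsilon=\theta_\epsilon^J\epsilon_0$, where $J$ is the largest integer with $s\hat\epsilon/2>\delta$. Then $\hat\epsilon\asymp\delta$. We start in the box
$$(1+d/2)\hat\epsilon<u_0<(1+d)\hat\epsilon,\qquad s\hat\epsilon<v_0<2s\hat\epsilon.$$

**The first $J$ iterations are null.** Their radii satisfy $\epsilon\ge\hat\epsilon/\theta_\epsilon$. Hence $\|x_0\|<(1+5d/4)\theta_\epsilon\epsilon$, and $\mathcal B(x_0,\epsilon)$ contains $\mathcal B(0,3(1-\theta_\epsilon)\epsilon/8)$. For a small constant $\zeta>0$, it contains the four points $(\pm2b\zeta\epsilon,\pm\zeta\epsilon)$. Take $\kappa$ small compared with $\zeta$, and choose a sample within $\kappa\epsilon$ of each.

By (5), $\phi_1$ is active at the two upper samples and $\phi_2$ at the two lower ones. The gradients there are $(A(u_y+bv_y),\,1+O(\zeta\epsilon))$ and $(Hu_y,\,-\alpha+O(\zeta\epsilon))$, respectively. One lies in each open quadrant, so $g=0$.

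**Iterations with radius $\epsilon=\hat\epsilon$.** Suppose that
$$(1+d/2)\epsilon\le|u|\le B\epsilon,\qquad s\epsilon/2\le v\le3s\epsilon.\tag{13}$$
Then $\rho\le(B+2)\epsilon$. The point $x$ and a sample near $(u,-\epsilon/2)$ show that $H_\phi$ holds. For small $\kappa$ and $\delta$, all of Lemma 3.1 applies. In particular $|G-Hu|\le(H+1)\epsilon$. Therefore $G$ has the sign of $u$, and
$$\nu\le R\epsilon\le|G|\le3H|u|,$$
where the first inequality uses $a\le1$. So the iteration is serious.

The accepted step $t$ satisfies $E(t)\le D+C_0\rho^2$, whence
$$t|G|\le\frac2A\big(|G|+D+C_0\rho^2\big)\le|u|+B\epsilon.$$
Thus $|u^+|\le B\epsilon$. If $t<1$, then $t/\gamma$ was rejected, so $E(t/\gamma)\ge D-C_0\rho^2$ and
$$t|G|\ge\gamma bv/2-O(\epsilon^2)\ge R\epsilon.$$
The bound $t|G|\ge R\epsilon$ also holds if $t=1$. Consequently
$$|u^+|\ge|1/H-t|\,|G|-|u-G/H|\ge\eta R\epsilon-2\epsilon\ge(1+d)\epsilon.$$
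So the bounds on $u$ in (13) are preserved. Since $v^+=v+O(\epsilon^2)$, the bounds on $v$ persist for at least $c/\hat\epsilon$ iterations. Throughout that time, $f\ge v\ge s\hat\epsilon/2>\delta$. □

## 5 Upper bounds

We now return to a general $f$ satisfying Assumption 1. Fix a closed ball about $x_*$ on which only the indices $1,\dots,r$ can be active. Let $L$ and $M$ be positive bounds for $\|\nabla\phi_i\|$ and $\|\nabla^2\phi_i\|$ there. Call $f(x)-\phi_i(x)$ the *gap* of the index $i\le r$, and let $\Gamma(x)$ be the largest gap.

The first lemma collects consequences of nondegeneracy. Estimates related to ii) appear in [4, Lemmas 4.4 and 4.5] and [6].

**Lemma 5.1** *There are $\bar\epsilon,c_0>0$ such that the following statements hold at any iteration with $\|x-x_*\|\le\bar\epsilon$ and $\epsilon\le\bar\epsilon$.*

*i) If $H_\phi$ fails, then $\|g\|\ge c_0$.*

*ii) We have $\Delta\le C(\Gamma(x)+\|g\|^2+\epsilon^2)$ and $\Delta\le C(\epsilon+\|g\|^2)$.*

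*iii) For each $\zeta\in(0,1]$ there are $\ell,\pi\in(0,1)$, independent of $x$ and $\epsilon$, with the following property. If the gap of $i$ is at most $\ell\epsilon$, then the points of $\mathcal B(x,\zeta\epsilon)$ at which only $\phi_i$ is active fill at least a fraction $\pi$ of $\mathcal B(x,\epsilon)$.*

*Proof* The weights $\lambda^*$ are unique and positive. So no proper subfamily of the $\nabla\phi_i(x_*)$ has $0$ in its convex hull, and i) follows by continuity.

In ii) we may assume that $\|g\|$ is below a small constant. Then $H_\phi$ holds, and so $\Gamma(x)\le2L\epsilon$. Also $g=\sum_i\lambda_i\nabla\phi_i(x)+O(\epsilon)$, with convex weights $\lambda$ close to $\lambda^*$. Consider
$$F(x,\lambda)=\Big(\sum_i\lambda_i\nabla\phi_i(x),\ \big(\phi_i(x)-\phi_r(x)\big)_{i<r},\ \sum_i\lambda_i-1\Big).$$
Its Jacobian at the zero $(x_*,\lambda^*)$ is invertible. Indeed, a kernel vector $(d,\lambda')$ has $d\in U$ and $\sum_i\lambda_i'=0$. Multiplying the first block by $d^T$ gives $d=0$, and affine independence then gives $\lambda'=0$. Hence
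$$\|x-x_*\|\le C\|F(x,\lambda)\|\le C(\|g\|+\epsilon).$$
Both claims now follow from
$$\Delta\le\Gamma(x)+\sum_i\lambda_i^*\phi_i(x)-f(x_*)\le\Gamma(x)+\frac M2\|x-x_*\|^2.$$

For iii), affine independence provides $s\in(0,L)$ and unit vectors $d_i$ such that $(\nabla\phi_i-\nabla\phi_j)^Td_i\ge2s$ near $x_*$ for all $j\ne i$. On the ball with center $x+\zeta\epsilon d_i/2$ and radius $s\zeta\epsilon/(4L)$, we have $\phi_i-\phi_j\ge-\ell\epsilon+s\zeta\epsilon/2$. This is positive if $\ell<s\zeta/2$. □

Next we identify two kinds of useful sample. The first remains useful when points are added, and its analysis adapts [4, Lemma 4.6]. The second must miss an active function, so it can be spoiled by adding points.

**Lemma 5.2** *Let $a\ge1$. After decreasing $\bar\epsilon$ if necessary, there is $\pi\in(0,1)$ such that the following statements hold, given the past, at any iteration with $\|x-x_*\|\le\bar\epsilon$ and $\epsilon\le\bar\epsilon$.*

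*i) With probability at least $\pi^r$, the iteration is null or decreases $f$ by at least $c\min\{\|g\|^2,\epsilon\}$. For the exact method this is certain.*

*ii) With probability at least $\pi^m$, the iteration is null or decreases $f$ by at least $c\min\{\Gamma(x),\epsilon\}$.*

*Proof* Since $\epsilon/\nu\le\epsilon_0/\nu_0$, we can fix $\zeta\in(0,1]$ with $M\zeta\epsilon\le(1-\beta)\nu/2$. Take $\ell$ and $\pi$ from Lemma 5.1 iii). Fix $0<\bar t<\min\{1,(1-\beta)/M\}$ so small that $x-tg$ stays in our fixed ball for $t\le\bar t$.

Call $i$ *covered* if $\phi_i$ is the only active function at some point of $Y\cap\mathcal B(x,\zeta\epsilon)$. At a serious iteration, (2) gives $\nabla\phi_i(x)^Tg\ge\frac{1+\beta}2\|g\|^2$ for every covered $i$. By Taylor's theorem,
$$\phi_i(x-tg)<f(x)-\beta t\|g\|^2\tag{14}$$
for such $i$ and all $0<t\le\bar t$. For an index whose gap is at least $s>0$, (14) holds when $0<t\le\min\{\bar t,s/(2L^2)\}$.

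For i), note that $m\ge n+1\ge r$. So with probability at least $\pi^r$, every index with gap at most $\ell\epsilon$ is covered. Suppose that this happens and that the iteration is serious. Put $c_1=\min\{c_0,\ell/M\}$.

If $\|g\|\ge c_1$, the preceding estimates give a step of at least $c\epsilon$, and hence a decrease of at least $c\epsilon$. If $\|g\|<c_1$, then $H_\phi$ holds, and (2) gives
$$\nabla\phi_i(x)^Tg\ge\|g\|^2-M\epsilon\|g\|\ge\|g\|^2-\ell\epsilon\qquad(i\le r).$$
The gap of an uncovered index absorbs the term $\ell\epsilon$. Thus (14) holds for all $i\le r$ and $0<t\le\bar t$, and the decrease is at least $\beta\gamma\bar t\|g\|^2$.

For ii), let $s=\min\{\Gamma(x),\ell\epsilon\}$, which is positive since $x\in\mathcal D$. Let $S$ be the set of indices with gap less than $s$. It contains the index active at $x$ and omits one with gap $\Gamma(x)$. Assign the $m$ random points to the indices of $S$, using each index at least once. With probability at least $\pi^m$, every point falls in the set that Lemma 5.1 iii) provides for its index. Then all of $S$ is covered and $H_\phi$ fails. So $\|g\|\ge c_0$, and a serious iteration has a step of at least $cs$. □

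**Theorem 5.1** *Let Assumption 1 hold, let $1\le a\le2$, and let $x_0\in\mathcal D$ be sufficiently close to $x_*$. For all $m\ge n+1$ and $\delta\in(0,1/2)$,*
$$\mathbb E\,N(\delta)\le\begin{cases}C\min\{\delta^{-p},\ e^{Cm}\log(1/\delta)\}&\text{if }a<2,\\ C\log(1/\delta)&\text{if }a=2.\end{cases}$$
*Neither $C$ nor the neighborhood depends on $m$. The bounds $C\delta^{-p}$ for $a<2$ and $C\log(1/\delta)$ for $a=2$ also hold for the exact method.*

*Proof* The values $f(x_k)$ are nonincreasing, so all iterates stay as close to $x_*$ as we wish. Call the set of iterations that share one radius a *phase*.

There are finitely many phases with $\epsilon>\bar\epsilon$. Fix $\epsilon'\le\bar\epsilon$ such that $2M\epsilon'$ is smaller than all their tolerances. If $x_k$ is close enough to $x_*$, Lemma 5.1 iii), applied with radius $\epsilon'$, shows that each active function is sampled within $2\epsilon'$ of $x_*$ with probability at least $c$. Combining these gradients with the weights $\lambda^*$ gives $\|g_k\|\le2M\epsilon'$, so the iteration is null. Thus these phases have total expected length at most $C$.

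At a null iteration with $\epsilon\le\bar\epsilon$, Lemma 5.1 ii) and $a\le2$ give $\Delta\le C(\epsilon+\nu^2)\le C\epsilon$. Until the first such iteration, the radius is bounded below. Hence
$$\Delta_k\le C\epsilon_k\quad\text{for all }k.\tag{15}$$
Before time $N(\delta)$ we therefore have $\epsilon_k\ge c\delta$, and only $O(\log(1/\delta))$ phases occur.

Consider a phase with $\epsilon\le\bar\epsilon$. By Lemma 5.2 i), each iteration has conditional probability at least $\pi^r$ of ending the phase or decreasing $f$ by at least $c\nu^2$. By (15), at most $C\epsilon/\nu^2$ such decreases are possible. So the expected length of the phase is at most $C\epsilon/\nu^2\le C\epsilon^{-p}$. Summing over the radii $\epsilon\ge c\delta$ gives $C\delta^{-p}$ if $a<2$, and $C\log(1/\delta)$ if $a=2$. This argument also covers the exact method.

For the remaining bound, note that a serious iteration has $\epsilon\le C\nu\le C\|g\|$. Lemma 5.1 ii) then gives $\Delta\le C_1(\Gamma(x)+\|g\|^2)$ for a constant $C_1$. If $\Gamma(x)\ge\Delta/(2C_1)$, apply Lemma 5.2 ii). Otherwise every serious outcome has $\|g\|^2\ge\Delta/(2C_1)$, and we apply Lemma 5.2 i).

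In both cases, (15) shows that, with conditional probability at least $\pi^m$, the iteration is null or $\Delta_{k+1}\le(1-c)\Delta_k$. Only $O(\log(1/\delta))$ such events can occur before $N(\delta)$. Hence $\mathbb E\,N(\delta)\le C\pi^{-m}\log(1/\delta)$. □

## 6 Practical implications

We now translate the deterministic lower bounds into statements about the sample size.

**Corollary 6.1** *Fix the parameters of Algorithm 1 other than $m$, with $a<2$. There is a function of the form (4) such that, for every sufficiently small $\delta$, some nonempty open set of starting points gives*
$$\mathbb P\big[N(\delta)\ge c\min\{\delta^{-p},e^{cm}\}\big]\ge\tfrac12\qquad\text{for all }m\ge3.$$
*Under the hypotheses of Theorem 4.1, every $x_0\in\Omega$ with $\Delta_0\ge2\delta$ is such a starting point.*

*Proof* Apply Theorem 4.1 when its hypotheses hold, and Theorem 4.2 otherwise. Let $k=\lfloor c\min\{\delta^{-p},e^{cm}\}\rfloor$ with $c$ small. By Lemma 2.1, the first $k$ samples are all $\kappa$-dense with probability at least $1/2$. On that event, $\Delta_k>\delta$. □

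For $1\le a<2$, the starting points can be taken close enough to $x_*$ for Theorem 5.1 to apply as well. On the same function and from the same point, we then have
$$\mathbb E\,N(\delta)=O(\log(1/\delta))\ \text{ if }m=3,\qquad\mathbb E\,N(\delta)\asymp\delta^{-p}\ \text{ if }m\ge C\log(1/\delta).$$
Moreover, any bound $\mathbb E\,N(\delta)\le\Lambda(m)\log(1/\delta)$ valid near $x_*$ must have $\Lambda(m)\ge e^{cm}$ for large $m$, as one sees by taking $\delta=e^{-m}$. Theorem 5.1 shows that $\Lambda(m)=e^{Cm}$ suffices. Among the exponents $a\le2$, only $a=2$ admits such a bound for every objective satisfying Assumption 1 with $\Lambda$ independent of $m$.

Letting the sample grow during the run can destroy linear convergence altogether.

**Corollary 6.2** *In the setting of Theorem 4.1, let $x_0\in\Omega$. The exact method satisfies $\Delta_k=\Theta(k^{-a/(2-a)})$. If Algorithm 1 draws at least $C_2\log(k+2)$ points at iteration $k$, the same rate holds with a probability that tends to one as $C_2\to\infty$.*

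*Proof* The sets $Y_k$ of the exact method are $\kappa$-dense. In the random case, Lemma 2.1 bounds the probability that some $Y_k$ is not $\kappa$-dense by $C\sum_{k\ge0}(k+2)^{-cC_2}$. Now apply (7). □

Finally, Theorem 4.1 shows that (3) cannot be replaced by $\tau_k\le T\|x_k-x_*\|^{a'}$ with $a'<2$, however small $T$ is. Choose $a\in(\max\{1,a'\},2)$ and any run with $\kappa$-dense samples that starts in $\Omega$. Every sufficiently late serious iteration satisfies $H_\phi$ and the weakened condition, and yet $\Delta_{k+1}/\Delta_k\to1$.

## 7 Conclusions

The quadratic restriction on the sampling radius in [4] has the best possible exponent. Below it, sampling every active function does not ensure a linear rate, and approximating Goldstein's set more accurately can increase the number of iterations. For $1\le a<2$, the worst case over all sample sizes has order $\delta^{-(2-a)/a}$, and the best constant in a logarithmic bound can grow exponentially with the sample size. The choice $\theta_\epsilon=\theta_\nu^2$ removes the effect.

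These are worst-case results. The examples depend on the parameters of the algorithm, though not on $m$ or $\delta$, and the constant in $e^{cm}$ may be very small. We have not treated $a>2$, nor proved an upper bound for $a<1$. For $a<1$, and for $a=1$ with $\epsilon_0>\sigma_0\nu_0$, we leave open whether the exact method can converge sublinearly from a fixed starting point.
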